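\documentclass[3p,times,authoryear]{elsarticle}
\biboptions{authoryear,round}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bx}{\bm x}
\newcommand{\bu}{\bm u}
\newcommand{\bfv}{\bm f}
\newcommand{\bg}{\bm g}
\newcommand{\bW}{\bm W}
\newcommand{\bR}{\bm R}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bom}{\bm\omega}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Practical Fixed-Time Convergence for
Inverse-Optimal Integral Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the closed-loop theorem of
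Vu (arXiv:2611.41568) on fixed-time integral reinforcement learning for
unknown nonlinear systems. As in that work, the state is assumed to stay in a
compact set, the inverse-optimal design to be feasible, the replay data to be
informative, the identification and Bellman errors to be bounded, and probing
to be off after learning. The theorem states that a moving-window state energy
plus the critic error enters a forward-invariant residual set by a deadline
independent of its initial value. The original proof rests on a lower bound
for the window integral of a fractional power, obtained by a case analysis.
Here the critic error is added to each delayed value of the state energy
before averaging, and one algebraic inequality is applied to these sums. It
yields the deadline in a stronger, pointwise form, with no window estimate and
no derivative bound. Under the derivative bound of the original theorem, the
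same inequality and a one-line peak estimate yield forward invariance. The
original deadline and residual radius are recovered exactly.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A controller that learns while it operates should come with a bound on how
long learning and regulation take. Integral reinforcement learning (IRL) fits
a value function to trajectory data without evaluating the unknown drift
\citep{Vrabie2009}, and experience replay lets finitely many stored samples
take the place of persistent excitation \citep{Modares2014}. Fixed-time
stability supplies deadlines that are uniform in the initial condition
\citep{Polyakov2012}.

\citet{Vu2026a} combines these tools with integral concurrent learning
\citep{Parikh2019} and inverse-optimal design \citep{Freeman1996}. The main
result there, Theorem~4, concerns
\begin{equation}
\cJ(t):=\int_{t-T}^{t}V_d(\bx(\tau))\,d\tau+V_W(t),
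\label{eq:J}
\end{equation}
where $V_d$ is a Lyapunov function chosen by the designer and $V_W$ measures
the critic-weight error. On a compact invariant domain, with informative data
and bounded errors, $\cJ$ reaches an explicit forward-invariant interval by an
explicit deadline.

The existing proof integrates the decay inequality for $V_d$ over the window.
This produces $\int V_d^{\gamma_1}$ with $\gamma_1<1$, for which Jensen's
inequality points the wrong way. A separate window lemma overcomes this
\citep[Lemma~8 and Appendix~A]{Vu2026a}. It assumes a bound on $|\dot V_d|$,
distinguishes two regimes for the peak of $V_d$, excludes very high peaks by
contradiction, and constructs a subinterval on which $V_d$ stays large.
\citet{VuDoan2026a} used such a subinterval earlier for multi-agent systems,
and window functionals also underlie \citet{VuDoan2026b} and \citet{Vu2026b}.

The difficulty comes from averaging first. The quantity $\cJ(t)$ is the mean,
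over lags $s\in[0,T]$, of
\begin{equation}
Z_s(t):=T\,V_d(\bx(t-s))+V_W(t),
\label{eq:Z}
\end{equation}
and each $Z_s$ already satisfies the scalar differential inequality that one
wants for $\cJ$.

This observation leads to three contributions, all under the hypotheses of the
original theorem, which are restated below. First, the deadline follows by
bounding each $Z_s$ and then averaging. This needs no window lemma and no
derivative bound, and it controls $V_d(\bx(t))$ itself. Second, forward
invariance follows from the same algebraic inequality, with the derivative
bound entering in a single line. Third, the critic estimate is proved for both
powers at once, using only that the update nonlinearity is odd and increasing.
No lemma of \citet{Vu2026a} is invoked.

The controller, the function $V_W$, the error decomposition
\eqref{eq:state}, and the constants are those of \citet{Vu2026a}, whose
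appendix also bounds a fractional power below by its chord. Treating the
learning error as an input to the state equation is the usual cascade argument
of input-to-state stability \citep{Sontag1989,LopezRamirez2020}. The peak
estimate \eqref{eq:peak} is an inequality of the type of \citet{Landau1913},
proved by the textbook device of integrating the derivative of a square. What
is added here is the use of the lagged sums \eqref{eq:Z} and of one
inequality, \eqref{eq:key}, for both conclusions.

\textit{Notation:} Norms are Euclidean or induced, and
$\operatorname{sig}^{r}(s):=|s|^r\operatorname{sgn}(s)$. Differential
inequalities hold almost everywhere. We fix $0<\gamma_1<1<\gamma_2$ and a
window length $T>0$, and write
\[
\mu:=\frac{\gamma_1+1}{2}<1<\nu:=\frac{\gamma_2+1}{2},
\qquad
\cT(a,b):=\frac1{a(1-\mu)}+\frac1{b(\nu-1)}.
\]
For $w_1,\dots,w_N\ge0$, subadditivity and convexity give
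\begin{equation}
\sum_j w_j^\mu\ge\Big(\sum_j w_j\Big)^{\mu},
\qquad
\sum_j w_j^\nu\ge N^{1-\nu}\Big(\sum_j w_j\Big)^{\nu}.
\label{eq:sums}
\end{equation}

\section{Problem Formulation and Identified Dynamics}

\subsection{Problem Formulation}

The plant is $\dot\bx=\bfv(\bx)+\bg(\bx)\bu$, with $\bx\in\mathbb R^n$,
$\bu\in\mathbb R^m$, unknown $\bfv$, and known $\bg$.

\begin{assumption}[Operating domain]
\label{ass:domain}
The maps $\bfv$ and $\bg$ are continuous on a compact neighborhood $\Omega$ of
the origin. The closed-loop solution is locally absolutely continuous on
$[0,\infty)$, and $\bx(t)$ stays in $\Omega$.
\end{assumption}

We use the standard practical form of the comparison principle of
\citet{Polyakov2012}.

\begin{lemma}[Fixed-time comparison]
\label{lem:comparison}
Let $G(w)=aw^\mu+bw^\nu$ with $a,b>0$, and let $\theta\in(0,1]$ and $r\ge0$.
Suppose that $v:[t_*,\infty)\to\mathbb R_{\ge0}$ is locally absolutely
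continuous and that $\dot v\le-G(v)+(1-\theta)G(r)$ wherever $v>0$. Then $v$
never leaves $[0,r]$ once it is there, and $v(t)\le r$ for
$t\ge t_*+\cT(a,b)/\theta$.
\end{lemma}

\begin{proof}
Wherever $v>r$ one has $\dot v\le-\theta G(v)<0$, so $v$ cannot rise from the
level $r$. Hence $v(t)>r$ forces $v>r$ on all of $[t_*,t]$, and then
\[
\theta(t-t_*)\le\int_{v(t)}^{v(t_*)}\frac{dw}{G(w)}
<\int_0^1\frac{dw}{aw^\mu}+\int_1^\infty\frac{dw}{bw^\nu}=\cT(a,b).
\qedhere
\]
\end{proof}

\subsection{Identified Dynamics}

The controller uses an estimate $\hat\bfv(\bx,t)$ of the drift.

\begin{assumption}[Bounded identification error]
\label{ass:id}
$\|\bfv(\bx)-\hat\bfv(\bx,t)\|\le\bar\Delta_f$ for all $\bx\in\Omega$ and
$t\ge0$.
\end{assumption}

This is a hypothesis of the original theorem. For completeness,
\ref{app:bounds} verifies it for the identifier used there.

\section{Fixed-Time Reinforcement Learning Control}

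\subsection{Inverse-Optimal Feedback and Cost}

Let $V_d\in C^1(\Omega)$ be positive definite, let $\bR=\bR^\top\succ0$, and
put $F(w):=k_1w^{\gamma_1}+k_2w^\nu$ with $k_1,k_2>0$.

\begin{assumption}[Feasibility]
\label{ass:feasible}
The vector $\bm p:=\bg^\top\nabla V_d$ is nonzero on $\Omega\setminus\{\bm0\}$.
\end{assumption}

The feedback and cost coefficients of \citet{Vu2026a} can be written as
\[
\bu_c:=-\frac{\nabla V_d^\top\hat\bfv+F(V_d)}{\bm p^\top\bR^{-1}\bm p}\,
\bR^{-1}\bm p,
\qquad
\bm L_1^\top:=-2\bR\bu_c-\bm p,
\qquad
L_2:=\bu_c^\top\bR\bu_c-\nabla V_d^\top\hat\bfv,
\]
with $\bu_c:=\bm0$ at the origin, where $\nabla V_d=\bm0$. The running cost is
$\ell(\bx,\bu):=\bm L_1\bu+L_2+\bu^\top\bR\bu$. Substitution gives, on all of
$\Omega$,
\begin{equation}
\nabla V_d^\top(\hat\bfv+\bg\bu_c)=-F(V_d).
\label{eq:nominal}
\end{equation}

\subsection{Critic-Only Integral Learning}

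Write the value function of the plant as $V^*=\bW^{*\top}\bphi+\varepsilon$,
with $\bW^*$ constant and $\bphi,\varepsilon$ of class $C^1$ on $\Omega$. A
weight estimate $\hat\bW$ generates the policy
\begin{equation}
\hat\bu:=-\tfrac12\bR^{-1}\big(\bm L_1^\top+\bg^\top\nabla\bphi^\top\hat\bW\big)
=\bu_c-\tfrac12\bR^{-1}\bg^\top\big(\nabla\bphi^\top\hat\bW-\nabla V_d\big).
\label{eq:policy}
\end{equation}
The applied input is $\hat\bu+\bm e_p$, where $\bm e_p$ is a probing signal.
The current window supplies the sample
\[
\bom_0(t):=\bphi(\bx(t))-\bphi(\bx(t-T))
-\int_{t-T}^t\nabla\bphi\,\bg\,\bm e_p\,d\tau,
\qquad
\rho_0(t):=\int_{t-T}^t\ell(\bx,\hat\bu)\,d\tau,
\]
and $(\bom_j,\rho_j)$, $1\le j\le M$, are stored samples of the same form. Put
$m_j:=1+\|\bom_j\|^2$ and $\bar\bom_j:=\bom_j/m_j$. With gains
$\alpha_W,\eta_1,\eta_2>0$ and $\bm\Gamma=\bm\Gamma^\top\succ0$, the critic
law is
\begin{equation}
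\dot{\hat\bW}=-\alpha_W\bm\Gamma\sum_{j=0}^M\bar\bom_j\,\psi(e_j),
\qquad
e_j:=\frac{\hat\bW^\top\bom_j+\rho_j}{m_j},
\qquad
\psi:=\eta_1\operatorname{sig}^{\gamma_1}+\eta_2\operatorname{sig}^{\gamma_2}.
\label{eq:law}
\end{equation}
Let $\tilde\bW:=\hat\bW-\bW^*$ and
$V_W:=\frac12\tilde\bW^\top\bm\Gamma^{-1}\tilde\bW$. Then
$e_j=z_j-\epsilon_j$, where $z_j:=\tilde\bW^\top\bar\bom_j$ and
$\epsilon_j:=-(\bW^{*\top}\bom_j+\rho_j)/m_j$.

\begin{assumption}[Informative data and bounded Bellman residuals]
\label{ass:data}
There are constants $\alpha_{\rm IE}>0$ and $K\ge0$ such that, for $t\ge0$,
$\sum_{j=1}^M\bar\bom_j\bar\bom_j^\top\succeq\alpha_{\rm IE}\bm I$ and
$|\epsilon_j|\le K$ for $0\le j\le M$.
\end{assumption}

This is the setting of \citet[Theorem~3(ii)]{Vu2026a}, which the original
closed-loop theorem assumes; \ref{app:bounds} recalls where $K$ comes from.
With $\beta:=\lambda_{\min}(\bm\Gamma)\alpha_{\rm IE}/2$, the critic constants
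of that paper are
\[
h_1:=\alpha_W\eta_1\beta^\mu,
\qquad
h_2:=\alpha_W\eta_2M^{1-\nu}\beta^\nu,
\qquad
\Delta_W:=\alpha_W(M+1)\sum_{i=1}^2\eta_i(1+2\cdot3^{\gamma_i})K^{\gamma_i+1}.
\]
Put $H(w):=h_1w^\mu+h_2w^\nu$. Fix $\chi_W\in(0,1)$, and define $\bar V_W\ge0$,
$\bar W_c$, and $T_W$ by
\[
(1-\chi_W)H(\bar V_W)=\Delta_W,
\qquad
\bar W_c:=\sqrt{2\lambda_{\max}(\bm\Gamma)\bar V_W},
\qquad
T_W:=\cT(h_1,h_2)/\chi_W.
\]

\begin{theorem}[Fixed-time critic learning]
\label{thm:critic}
Under Assumptions~\ref{ass:domain} and~\ref{ass:data}, the law \eqref{eq:law}
satisfies
\begin{equation}
\dot V_W\le-H(V_W)+\Delta_W,\qquad t\ge0.
\label{eq:critic}
\end{equation}
Consequently, $V_W(t)\le\bar V_W$ and $\|\tilde\bW(t)\|\le\bar W_c$ for
$t\ge T_W$.
\end{theorem}

\begin{proof}
Let $\Phi(z):=z\psi(z)=\eta_1|z|^{2\mu}+\eta_2|z|^{2\nu}$. We claim that
\begin{equation}
z\,\psi(z-\epsilon)\ge\Phi(z/2)-2\Phi(K),
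\qquad z\in\mathbb R,\quad|\epsilon|\le K.
\label{eq:sample}
\end{equation}
Since $\psi$ is odd, we may take $z\ge0$. If $z\ge2K$, then
$z-\epsilon\ge z/2$, and the claim follows because $\psi$ is increasing. If
$z<2K$, the right side is at most $-\Phi(K)$. The left side is at least
$-\Phi(K)$, because it is negative only when $0<z<\epsilon\le K$.

By \eqref{eq:law}, \eqref{eq:sample}, and $2\alpha_W(M+1)\Phi(K)\le\Delta_W$,
\[
\dot V_W=-\alpha_W\sum_{j=0}^Mz_j\psi(z_j-\epsilon_j)
\le-\alpha_W\sum_{j=1}^M\Phi(z_j/2)+\Delta_W.
\]
The numbers $w_j:=z_j^2/4$, $1\le j\le M$, have sum at least
$\alpha_{\rm IE}\|\tilde\bW\|^2/4\ge\beta V_W$, so \eqref{eq:sums} gives
\eqref{eq:critic}. Lemma~\ref{lem:comparison} and
$\|\tilde\bW\|^2\le2\lambda_{\max}(\bm\Gamma)V_W$ give the rest.
\end{proof}

\begin{remark}
Inequality \eqref{eq:sample} takes the place of Lemma~6 of \citet{Vu2026a},
which is stated there without proof; \citet{VuBachDoan2026} treat the two
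powers separately by Young's inequality. If $K=0$, then
$z_j\psi(e_j)=\Phi(z_j)$, and the same argument with $w_j=z_j^2$, $\theta=1$,
and $r=0$ gives $\tilde\bW(t)=\bm0$ for $t\ge\cT(4^\mu h_1,4^\nu h_2)$. This is
the exact-data statement \citep[Theorem~3(i)]{Vu2026a}.
\end{remark}

\section{Fixed-Time Analysis of the Closed Loop}

Let $\bar V_d$, $\bar p_d$, $\bar g$, $\bar\phi_g$, $\bar\varepsilon_g$, and
$\bar d_V$ be the maxima over $\Omega$ of $V_d$, $\|\nabla V_d\|$, $\|\bg\|$,
$\|\nabla\bphi\|$, $\|\nabla\varepsilon\|$, and $\|\nabla V^*-\nabla V_d\|$.
(The symbol $\bar d_V$ is not defined in \citealp{Vu2026a}; this is the meaning
that its use there requires.) Set
\[
c_W:=\tfrac12\bar p_d\|\bR^{-1}\|\bar g^2\bar\phi_g,
\qquad
c_0:=\tfrac12\bar p_d\|\bR^{-1}\|\bar g^2(\bar\varepsilon_g+\bar d_V),
\qquad
c_f:=\bar p_d\bar\Delta_f,
\]
and write $y(t):=V_d(\bx(t))$. In \eqref{eq:policy},
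$\nabla\bphi^\top\hat\bW-\nabla V_d
=\nabla\bphi^\top\tilde\bW-\nabla\varepsilon+(\nabla V^*-\nabla V_d)$.
Hence, when the input is $\hat\bu$, \eqref{eq:nominal} gives
\begin{equation}
|\dot y+F(y)|
=\big|\nabla V_d^\top\big(\bfv-\hat\bfv+\bg(\hat\bu-\bu_c)\big)\big|
\le c_W\|\tilde\bW\|+c_0+c_f.
\label{eq:state}
\end{equation}

\begin{theorem}[Practical fixed-time convergence of the closed loop]
\label{thm:main}
Let Assumptions~\ref{ass:domain}--\ref{ass:data} hold, and let the input be
$\hat\bu$ for $t\ge T_W$. Fix $\theta_J\in(0,1)$ and any constants
\begin{equation}
\Lambda\ge\bar V_d/T,
\qquad
\Delta_I\ge T(c_W\bar W_c+c_0+c_f).
\label{eq:admissible}
\end{equation}
Define
\begin{gather*}
C_1:=\min\{k_1\Lambda^{\mu-1},h_1\},
\qquad
C_2:=2^{1-\nu}\min\{k_2T^{1-\nu},h_2\},
\qquad
G(w):=C_1w^\mu+C_2w^\nu,\\
\Delta_J:=\Delta_I+\Delta_W,
\qquad
t_0:=T_W+T,
\qquad
T_{\rm FT}:=t_0+\cT(C_1,C_2)/\theta_J,
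\end{gather*}
and let $\bar\cJ\ge0$ solve $(1-\theta_J)G(\bar\cJ)=\Delta_J$.

\emph{(i) Deadline.} For all $t\ge T_{\rm FT}$ and $s\in[0,T]$, one has
$Z_s(t)\le\bar\cJ$. In particular, for $t\ge T_{\rm FT}$,
\begin{equation}
\cJ(t)\le\bar\cJ,\quad
V_W(t)\le\bar\cJ,\quad
\|\tilde\bW(t)\|\le\sqrt{2\lambda_{\max}(\bm\Gamma)\bar\cJ},\quad
\int_{t-T}^ty\,d\tau\le\bar\cJ,\quad
y(t)\le\frac{\bar\cJ}{T}.
\label{eq:conclusions}
\end{equation}

\emph{(ii) Invariance.} Suppose also that $|\dot y|\le L$ on $[T_W,\infty)$
and $\Lambda\ge\bar V_d/T+2L$. Then $\dot\cJ\le-G(\cJ)+\Delta_J$ on
$[t_0,\infty)$, and $[0,\bar\cJ]$ is forward invariant for $\cJ$ on
$[t_0,\infty)$.
\end{theorem}

\begin{proof}
By \eqref{eq:state}, Theorem~\ref{thm:critic}, and \eqref{eq:admissible},
$T\dot y\le-TF(y)+\Delta_I$ after $T_W$. Adding \eqref{eq:critic} gives, for
$t\ge t_0$ and $s\in[0,T]$,
\[
\dot Z_s\le-TF(y)-H(V_W)+\Delta_J,
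\]
where $y$ is evaluated at $t-s$ and $V_W$ at $t$. Let $Q>0$ be any number with
\begin{equation}
y^2\le\Lambda Q
\qquad\text{and}\qquad
V_W\le Q.
\label{eq:Q}
\end{equation}
Since $\gamma_1-1=2(\mu-1)<0$, we have $y^{\gamma_1}\ge(\Lambda Q)^{\mu-1}y$
and $V_W^\mu\ge Q^{\mu-1}V_W$. Also
$k_2T^{1-\nu}(Ty)^\nu+h_2V_W^\nu\ge C_2Z_s^\nu$ by \eqref{eq:sums}. Therefore
\begin{equation}
\dot Z_s\le-C_1Q^{\mu-1}Z_s-C_2Z_s^\nu+\Delta_J.
\label{eq:key}
\end{equation}
The two parts of the theorem correspond to two choices of $Q$.

(i) Where $Z_s>0$, take $Q=Z_s$. This satisfies \eqref{eq:Q} because
$y^2\le\bar V_dy\le\Lambda Ty$. Then \eqref{eq:key} reads
$\dot Z_s\le-G(Z_s)+\Delta_J$, and Lemma~\ref{lem:comparison} gives
$Z_s(t)\le\bar\cJ$ for $t\ge T_{\rm FT}$. Averaging over $s$ gives
$\cJ(t)\le\bar\cJ$. The other bounds in \eqref{eq:conclusions} follow by
dropping a nonnegative term from $\cJ$ or $Z_0$ and using
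$\|\tilde\bW\|^2\le2\lambda_{\max}(\bm\Gamma)V_W$.

(ii) Where $\cJ(t)>0$, take $Q=\cJ(t)$ for every $s$. This satisfies
\eqref{eq:Q} because, on the window $[t-T,t]$,
\begin{equation}
\max y^2\le\frac1T\int y^2+\int|2y\dot y|
\le\Big(\frac{\bar V_d}{T}+2L\Big)\int y\le\Lambda\cJ(t).
\label{eq:peak}
\end{equation}
Now average \eqref{eq:key} over $s\in[0,T]$. The mean of $\dot Z_s$ is
$y(t)-y(t-T)+\dot V_W=\dot\cJ$, the mean of $Z_s$ is $\cJ$, and the mean of
$Z_s^\nu$ is at least $\cJ^\nu$ by convexity. Thus
$\dot\cJ\le-G(\cJ)+\Delta_J$. Where $\cJ=0$, this holds because
$\dot Z_s\le\Delta_J$. Lemma~\ref{lem:comparison} gives the invariance.
\end{proof}

It remains to check that the original constants are among those allowed.

\begin{corollary}[{\citealp[Theorem~4]{Vu2026a}}]
\label{cor:original}
Let Assumptions~\ref{ass:domain}--\ref{ass:data} hold. For $t\ge T_W$, let the
input be $\hat\bu$ and let $|\dot y|\le L$, where $L>0$. For any $b_1,b_2>0$,
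all conclusions of Theorem~\ref{thm:main} hold with
$C_1=\min\{k_1\rho_{\gamma_1,T},h_1\}$ and
\begin{gather*}
\rho_{\gamma_1,T}:=\min\Big\{2^{\gamma_1-1}L^{\frac{\gamma_1-1}2},\;
4^{\gamma_1-1}T^{1-\gamma_1}(T\bar V_d)^{\frac{\gamma_1-1}2}\Big\},\\
\Delta_I:=T\Big[c_0+c_f+\sum_{i=1}^2\big(b_i\bar W_c^{\gamma_i+1}+\kappa_i\big)\Big],
\qquad
\kappa_i:=\gamma_ib_i^{-1/\gamma_i}
\Big(\frac{c_W}{2(\gamma_i+1)}\Big)^{\frac{\gamma_i+1}{\gamma_i}}.
\end{gather*}
\end{corollary}

\begin{proof}
We have $\rho_{\gamma_1,T}=\Lambda^{\mu-1}$ for
$\Lambda:=\max\{4L,16\bar V_d/T\}$, and $\Lambda\ge\bar V_d/T+2L$. The number
$\kappa_i$ is the maximum of $c_Ww/2-b_iw^{\gamma_i+1}$ over $w\ge0$, attained
where $w^{\gamma_i}=c_W/(2b_i(\gamma_i+1))$. Taking $w=\bar W_c$ shows that
$\Delta_I$ satisfies \eqref{eq:admissible}.
\end{proof}

\begin{remark}
The proofs of (i) and (ii) are independent. The inequality in (ii) also gives
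the deadline for $\cJ$ by Lemma~\ref{lem:comparison}, so the second choice of
$Q$ alone proves the original statement. The first choice alone proves that
$\cJ\le\bar\cJ$ from the deadline onward. It allows $\Lambda=\bar V_d/T$, and
then $T_{\rm FT}$ does not depend on $L$, $K$, or $\bar\Delta_f$. Finally,
\eqref{eq:state} shows that $L=F(\bar V_d)+\Delta_I/T$ is always a valid
derivative bound after $T_W$.
\end{remark}

\section{Example}

The proof used the dynamics only through $0\le y\le\bar V_d$,
$T\dot y\le-TF(y)+\Delta_I$, \eqref{eq:critic}, and, in part (ii),
$|\dot y|\le L$. The following scalar example shows that the first three
relations do not imply invariance before the deadline when
$\Lambda=\bar V_d/T$. This is why \eqref{eq:peak} is kept.

Take $k_1=k_2=\bar V_d=1$, $\Delta_I=0$, $\theta_J=\frac12$, $\Lambda=1/T$,
$h_1=T^{1-\mu}$, and $h_2=1$. Let $\dot y=-F(y)$ with $y(T_W)=1$. Then $y$
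vanishes within time $1/(1-\gamma_1)$, and $I_0:=\int_{T_W}^\infty y>0$ does
not depend on $T$. Put $\Delta_W=G(I_0)/2$, so that $\bar\cJ=I_0$. Let $V_W$ be
zero up to $t_0$ and satisfy \eqref{eq:critic} with equality afterwards. For
large $T$ we have $\cJ(t_0)=\bar\cJ$, while the right derivative of $\cJ$ at
$t_0$ is
\[
-1+\Delta_W\ge-1+\tfrac12T^{1-\mu}I_0^\mu>0.
\]
So $\cJ$ leaves $[0,\bar\cJ]$, although by the proof of (i) it returns by
$T_{\rm FT}$.

\section{Conclusion}

The closed-loop theorem of \citet{Vu2026a} follows, with its constants, from
the scalar comparison principle, a monotonicity estimate for the critic, and
inequality \eqref{eq:key}. Its deadline is a pointwise statement, and the
moving window needs an estimate only for invariance before that deadline. As
in the original, confinement to $\Omega$ and the bound on the Bellman
residuals remain hypotheses.

\appendix

\section{Origin of the Two Error Bounds}
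\label{app:bounds}

The proofs above do not use this appendix. It derives the bounds in
Assumptions~\ref{ass:id} and~\ref{ass:data} from the conditions under which
\citet[Lemmas~1--2 and Proposition~2]{Vu2026a} obtains them, by the same
standard arguments.

\textit{Identification error.} Let
$\bfv=\bW_f^{*\top}\bm\sigma_f+\bm\varepsilon_f$ with $\bm\sigma_f$ and
$\bm\varepsilon_f$ bounded on $\Omega$, and let
$\hat\bfv=\hat\bW_f^\top\bm\sigma_f$. Integrating the plant over a window gives
measured data $\bm y_l=\bW_f^{*\top}\bm\varphi_l+\bm d_l$, where
$\bm\varphi_l=\int\bm\sigma_f$ and $\bm d_l=\int\bm\varepsilon_f$ is bounded.
The identifier is
\[
\dot{\hat\bW}_f=\bm\Gamma_f\sum_l a_l\,\bm\varphi_l
\big(\bm y_l-\hat\bW_f^\top\bm\varphi_l\big)^\top,
\qquad \bm\Gamma_f=\bm\Gamma_f^\top\succ0,
\]
with $a_l=1$ for the current window and $a_l=k_f>0$ for finitely many stored
ones. The stored data are assumed to satisfy
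$\sum\bm\varphi_l\bm\varphi_l^\top\succeq\alpha_f\bm I$ with $\alpha_f>0$. Put
$\tilde\bW_f:=\hat\bW_f-\bW_f^*$, $\bm q_l:=\tilde\bW_f^\top\bm\varphi_l$, and
$V_f:=\frac12\operatorname{tr}(\tilde\bW_f^\top\bm\Gamma_f^{-1}\tilde\bW_f)$.
Then
\[
\dot V_f=\sum_la_l\,\bm q_l^\top(\bm d_l-\bm q_l)
\le\frac12\sum_la_l\big(\|\bm d_l\|^2-\|\bm q_l\|^2\big)
\le-k_f\alpha_f\lambda_{\min}(\bm\Gamma_f)V_f+\frac12\sum_la_l\|\bm d_l\|^2.
\]
Thus $V_f$ is bounded, by a constant that depends on $V_f(0)$, and so is
$\bfv-\hat\bfv=\bm\varepsilon_f-\tilde\bW_f^\top\bm\sigma_f$.

\textit{Bellman residual.} Let $V^*$ solve the Hamilton--Jacobi--Bellman
equation with minimizer $\bu^*$. Completing the square gives
$\ell(\bx,\hat\bu)+\nabla V^{*\top}(\bfv+\bg\hat\bu)
=(\hat\bu-\bu^*)^\top\bR(\hat\bu-\bu^*)$.
Substitute $\bfv+\bg\hat\bu=\dot\bx-\bg\bm e_p$ and integrate over the $j$th
window:
\[
\bW^{*\top}\bom_j+\rho_j
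=\int\Big[(\hat\bu-\bu^*)^\top\bR(\hat\bu-\bu^*)
+\nabla\varepsilon^\top\bg\bm e_p-\frac{d}{d\tau}\varepsilon(\bx)\Big]d\tau.
\]
Suppose that $\|\bm e_p\|\le e_M$ and $\|\hat\bu-\bu^*\|\le\hat\epsilon$ on all
windows used. Since $m_j\ge1$, one may take
$K=T\lambda_{\max}(\bR)\hat\epsilon^2+T\bar g\,e_M\bar\varepsilon_g
+2\max_\Omega|\varepsilon|$.

\end{document}
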